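\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newcommand\cM{\mathcal M}
\newcommand\cL{\mathcal L}
\newcommand\cF{\mathcal F}
\newcommand\cA{\mathcal A}
\newcommand\E{\mathbb E}
\newcommand\one{\mathbf 1}
\newcommand\osc{\operatorname{osc}}
\newcommand\Var{\operatorname{Var}}
\newcommand\PSMC{SMC$_\parallel$}

\title{Matching error bounds for communication-free parallel SMC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Parallel sequential Monte Carlo (\PSMC) combines $P$ independent samplers, each
with $N$ particles and $J$ temperatures. Liang et al.\ proved that its mean
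squared error is at most $C/(NP)$, with an unspecified $C$ that depends on $J$.
For strongly mixing kernels, we show that the best worst-case error attainable
without communication is
\[
 (NP)^{-1}\exp\{\Theta(\min(J,\log P)/N)\},
\]
up to constant factors. The upper bound changes only the weights given to the
samplers and allows unbounded likelihoods. The lower bound holds for every
resampling rule and every way of combining the outputs, when the kernels and the
test function are black boxes. We then show that coupled moves remove the
obstruction. A deterministic number of them, independent of $P$, brings the error
within any prescribed factor of that of $NP$ independent posterior draws, for all
$P$ at once.
\end{abstract}

\section{Introduction}

Bayesian inference measures uncertainty by averaging over a posterior
$\pi\propto\cL\pi_0$, where $\cL$ is the likelihood and $\pi_0$ the prior. For
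large models, computing an average $\pi(\varphi)$ accurately takes many
processors, and communication between them is expensive. One would like each
processor to work alone for a fixed time, with an error that keeps falling as
processors are added.

Sequential Monte Carlo (SMC) samplers \cite{DDJ} offer a way to do this. One runs
$P$ independent samplers, or \emph{islands}, of $N$ particles, and weights each by
its estimate of the normalizing constant \cite{WLH}. Liang et al.\
\cite[Theorem 4.1]{Liang} bound the mean squared error (MSE) of this estimator by
$C/(NP)$, for a likelihood bounded above and below and strongly mixing kernels.
Their constant depends on the number $J$ of temperatures, and they observe that
the method breaks down when $N$ is too small. For bounded weights, the methods of
\cite{CDG,WLH} give $C=\exp\{O(1+J/N)\}$, which calls for $N$ of order $J$. The
bounds of \cite{WLH} that are uniform in $J$ rely on further interaction.
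Finite-sample bounds for one sampler under a $\chi^2$ condition appear in
\cite{MMS,LCV}. They use weaker notions of mixing, but the moves lengthen as the
particle number grows.

Weights that keep only the last few factors of the normalizing constant are a
classical remedy for population control bias in diffusion Monte Carlo
\cite{Heth,UNR}. They are analysed for time averages of a particle system in
\cite{ACDJ,Lyap}. The closest optimality result we know is that of Hu and Wager
\cite{HW}, who show that truncated importance weights are minimax for off-policy
evaluation with hidden states. Their trajectories follow a fixed policy and are
never resampled. For SMC, a lower bound must cover adaptive resampling, respect
the invariance of the kernels, and capture the dependence on $N$.

Coupled chains are used as control variates in \cite{PN,GL} and to remove the
bias of Markov chain Monte Carlo in \cite{GR,JOA}. In the latter approach, the
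time to finish $P$ runs is a maximum of $P$ random meeting times, and so typically
grows with $P$.

This paper makes three contributions.
\begin{itemize}
\item[(a)] Theorem \ref{thm:lag} applies lagged weights across islands. It gives
the rate $1/(NP)$ with a constant free of $J$ once $N\gtrsim\min(J,\log P)$. The
likelihood may be unbounded.
\item[(b)] Theorem \ref{thm:lower}, the main result, shows that this island size
is necessary for every communication-free black-box scheme.
\item[(c)] Theorem \ref{thm:coupled} combines island weights with a coupled
control variate. For any $N$, it brings the constant arbitrarily close to
$\Var_\pi(\varphi)$ in a deterministic running time that does not depend on $P$.
\end{itemize}

\section{Setup and Algorithms}

Let $\cL:\mathsf\Theta\to(0,\infty)$ satisfy $Z=\pi_0(\cL)<\infty$. Fix
$0=\lambda_0<\dots<\lambda_J=1$, and put $\pi_j\propto\cL^{\lambda_j}\pi_0$ and
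$G_j=d\pi_j/d\pi_{j-1}$. For $j>J$ put $\pi_j=\pi$. The Markov kernel $\cM_j$
leaves $\pi_j$ invariant. Throughout, $\osc\varphi=\sup\varphi-\inf\varphi\le1$.

\textbf{The SMC islands} are independent. Island $p$ starts with $N$ independent
draws from $\pi_0$. Write $\pi_j^{N,p}$ for the empirical measure of its $j$th
generation $(\theta_j^{i,p})_{i\le N}$. Each particle of generation $j$
independently selects a parent in generation $j-1$ with probability proportional
to $G_j$, and moves from it by $\cM_j$.

\textbf{The lagged estimator} with lag $0\le k\le J$ is
\begin{equation}\label{eq:lag}
 \hat\varphi_k=\frac{\sum_{p}Z_k^{N,p}\,\pi_J^{N,p}(\varphi)}{\sum_pZ_k^{N,p}},
 \qquad
 Z_k^{N,p}=\prod_{j=J-k+1}^{J}\pi_{j-1}^{N,p}\big(\cL^{\lambda_j-\lambda_{j-1}}\big).
\end{equation}
The estimator of \cite{Liang} is $\hat\varphi_J$. All lags are computed from the
same run.

\textbf{The coupled estimator} uses $T$ further moves and a fixed point
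$\theta_*$. Independently for each final particle, run two coupled chains with
kernels $\cM_{J+1},\dots,\cM_{J+T}$, which may all equal $\cM_J$. One starts at
$\theta_J^{i,p}$ and ends at $X^{i,p}$. The other starts at $\theta_*$ and ends at
$Y^{i,p}$. With $\omega_p=Z_J^{N,p}/\sum_{p'}Z_J^{N,p'}$, set
\begin{equation}\label{eq:coupled}
 \tilde\varphi_T=\frac1{NP}\sum_{i,p}\varphi(Y^{i,p})
 +\sum_p\frac{\omega_p}{N}\sum_i\big(\varphi(X^{i,p})-\varphi(Y^{i,p})\big).
\end{equation}
Let $\Delta_T(\theta)=\E[(\varphi(X)-\varphi(Y))^2]$ for a pair started at
$(\theta,\theta_*)$.

\textbf{A communication-free black-box scheme} is any algorithm of the following
form. Each of $P$ processors draws $N$ independent particles from $\pi_0$. Its
\emph{record} consists of all its particles so far, their genealogy, and the
values of $\varphi$ at them. For $j=1,\dots,J+T$, it selects $N$ parents from
generation $j-1$ by any function of its record and a random seed, and moves them
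independently by $\cM_j$. The output is any function of the seeds and the $P$
complete records. The scheme may know $\mathsf\Theta$, $\pi_0$, $\cL$, the schedule
and all numerical parameters. It learns about $\varphi$ and the kernels only
through the records.

This class contains every $\hat\varphi_k$, annealed importance sampling,
systematic and adaptive resampling, and estimators that reuse earlier generations.

\section{Comparison of equal and full island weights}

\textbf{Equal weights} ($k=0$) leave a bias that is in general of order $1/N$ and
does not decrease with $P$ \cite{VDDM}. The rate $1/(NP)$ then requires
$N\gtrsim P$.

\textbf{Full weights} ($k=J$) remove this bias as $P\to\infty$. They degenerate on
long schedules, even when the kernels are perfect.

\begin{example}\label{ex:full}
Fix $s>0$. Let $\pi_0=\mathcal N(0,1)$, $\cL(\theta)=e^{sJ\theta}$ and
$\lambda_j=j/J$. Then $\pi_j=\mathcal N(sj,1)$, and every step has $\chi^2$
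divergence $e^{s^2}-1$. Take $\cM_j(\theta,\cdot)=\pi_j$ and
$\varphi=\one\{\theta>sJ\}$. The final particles are independent of the weights,
so $\hat\varphi_J$ has MSE $\E[\sum_p\omega_p^2]/(4N)$.

Each $\log(Z_J^{N,p}/Z)$ is a sum of $J$ i.i.d.\ terms, whose law does not depend
on $J$ and has finite positive variance. By the central limit theorem, all
pairwise distances between these $P$ sums diverge in probability as $J\to\infty$.
Hence $\sum_p\omega_p^2\to1$ in probability, and the MSE tends to $1/(4N)$ for
every $P$.
\end{example}

\section{Parallel SMC with lagged weights and with coupled moves}

Two parameters enter the bounds. The first, $v$, bounds the $\chi^2$ divergence
between consecutive targets. The value $v=1$ corresponds to an effective sample
size of $N/2$ in the large-$N$ limit. The second, $\rho$, is the strong mixing
constant used in \cite{Liang}. We put
\[
 \gamma=\log\frac1{1-\rho},\qquad \ell=\min\Big\{J,\frac{\log P}{\gamma}\Big\}.
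\]
Below, $c$ and $C$ are positive absolute constants. Appendix \ref{app} contains the
formal assumptions and all proofs.

\textbf{An upper bound} holds for every lag and every island size.

\begin{theorem}\label{thm:lag}
Under Assumptions \ref{ass:chi} and \ref{ass:mix}, for all $N,P,J\ge1$ and
$0\le k\le J$,
\begin{equation}\label{eq:upper}
 \E[(\hat\varphi_k-\pi(\varphi))^2]\le\frac{C_k}{NP}+2(1-\rho)^{2k}\one\{k<J\},
 \qquad C_k=\frac{64(1+v)}{\rho^{9}}\exp\Big(\frac{kv}{\rho^7N}\Big).
\end{equation}
In particular, if $v\le1$, $\rho\ge1/2$ and
$k=\min\{J,\lceil\log(NP)/(2\gamma)\rceil\}$, then
\begin{equation}\label{eq:upper2}
 \E[(\hat\varphi_k-\pi(\varphi))^2]\le\frac{C}{NP}\,e^{Cv\ell/N}.
\end{equation}
\end{theorem}

The case $k=J$ gives the theorem of \cite{Liang}, with an explicit constant and
without bounds on the likelihood. For $k<J$, the proof allows the parents of
generation $J-k$ to be arbitrary. Each island may therefore reach $\lambda_{J-k}$
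by its own adaptive schedule and kernels. Only the temperatures and kernels with
index at least $J-k$ must be fixed in advance.

\textbf{A lower bound} of the same form holds for all black-box schemes.

\begin{theorem}\label{thm:lower}
Let $v\in(0,1]$, $\rho\in[1/2,1)$, $N,P,J\ge1$ and $T\ge0$. There is a finite
space with a prior, a positive likelihood and a schedule satisfying Assumption
\ref{ass:chi}, for which the following holds. For every communication-free
black-box scheme $\hat\varphi$, there are invariant kernels satisfying Assumption
\ref{ass:mix} and a function $\varphi$ with $\osc\varphi\le1$ such that
\begin{equation}\label{eq:lower}
 \E[(\hat\varphi-\pi(\varphi))^2]\ge\frac{c}{(T+1/v)NP}
 \exp\Big(\frac{cv}{N}\min\Big\{J,\Big(\frac{\log P}{120\gamma}-T\Big)_+\Big\}\Big).
\end{equation}
\end{theorem}

These examples also satisfy the assumptions of \cite{Liang}, since the space is
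finite. For $T=0$, the two theorems place the best worst-case MSE between
\[
 \frac{cv}{NP}\,e^{cv\ell/N}\qquad\text{and}\qquad\frac{C}{NP}\,e^{Cv\ell/N}.
\]

\textbf{Coupled moves} are outside the black-box class, and they remove the
exponential factor.

\begin{theorem}\label{thm:coupled}
Let $N,J\ge1$ and $\varepsilon>0$. Suppose that one of the following holds.
\begin{itemize}
\item[(i)] $\sup\cL\le K\inf\cL$ and $\pi(\Delta_T)\le\varepsilon^2/(K^3N)$. The
kernels $\cM_1,\dots,\cM_J$ need only be invariant.
\item[(ii)] Assumptions \ref{ass:chi} and \ref{ass:mix} hold, and
$\sup\Delta_T\le\varepsilon^2/C_J$.
\end{itemize}
Then, for every $P\ge1$,
\[
 \E[(\tilde\varphi_T-\pi(\varphi))^2]\le
 \frac{\big(\Var_\pi(\varphi)^{1/2}+4\varepsilon\big)^2}{NP}.
\]
\end{theorem}

Neither condition involves $P$. The requirement on $\Delta_T$ in (i) holds for
large $T$ whenever the two chains almost surely meet and then stay together. Under
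Assumption \ref{ass:mix} we have $\cM_J(\theta,\cdot)\ge\rho\pi$, so there is a
coupling that meets with probability at least $\rho$ per move. It has
$\Delta_T\le(1-\rho)^T$, and (ii) holds with
$T=\lceil\gamma^{-1}\log(C_J/\varepsilon^2)\rceil$ when $\varepsilon\le1$. For fixed
$v$ and $\rho$, this is $O(1+J/N+\log(1/\varepsilon))$ moves.

\textbf{The three results in brief.} Fix $v$ and $\rho$. A black-box scheme on the
given schedule can attain the rate $1/(NP)$ with a bounded constant if and only if
$N\gtrsim\min(J,\log P)$. Uniformly in $J$, its best rate in $P$ is
$P^{-1+\Theta(1/N)}$, whereas full weights give no decay at all (Example
\ref{ex:full}). If the constant must be bounded uniformly in $P$, the worst case
requires a number of extra black-box moves that is exponential in $J/N$. A linear
number of coupled moves suffices.

\section{Further Directions}

The following questions remain open.
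\begin{itemize}
\item What is the sharp constant in the exponent $\Theta(v\ell/N)$?
\item Does Theorem \ref{thm:lower} hold for reversible kernels, or for schemes
that may call the kernels in any order?
\item Does \eqref{eq:upper2} hold under a logarithmic Sobolev inequality in place
of strong mixing?
\end{itemize}

\subsection{Discussion of Limitations}

The upper and lower bounds match only up to absolute constants in the exponent,
and up to a prefactor of order $v$. Assumption \ref{ass:mix} generally excludes
Metropolis kernels with rejections on continuous spaces, and only Theorem
\ref{thm:coupled}(i) avoids it. That theorem requires a coupling that can be
simulated. Theorem \ref{thm:lower} is a worst-case statement for a given schedule,
and its kernels change from step to step. It does not rule out gains from refining
the schedule or from the structure of a particular model.

\section{Conclusion}

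Independent SMC islands retain the Monte Carlo rate when their size is at least of
order $\min(J,\log P)$, provided that their weights are lagged. In the worst case,
no choice of resampling or recombination allows smaller islands. When the moves can
be coupled, islands of any size come arbitrarily close to the accuracy of
independent sampling, in a time that does not grow with $P$.

\appendix
\section{Theoretical results}\label{app}

The proof of Theorem \ref{thm:lag} uses the semigroup decomposition of \cite{DM}
and, as in \cite{WLH}, controls the error by an effective sample size. The proof of
Theorem \ref{thm:lower} uses Le Cam's two-point method, with a construction built on
the broadcast process on trees \cite{EKPS}.

Put $Q_jf=G_j\cM_jf$ and $Q_{i,j}=Q_{i+1}\cdots Q_j$, with $Q_{j,j}$ the identity.
Put $H_{i,j}=Q_{i,j}1$ and $\Phi_{i,j}(\nu)=\nu Q_{i,j}/\nu(H_{i,j})$. Invariance
gives $\pi_iQ_{i,j}=\pi_j$. Given the earlier generations, the particles of
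generation $j$ in island $p$ are i.i.d.\ with law $\Phi_{j-1,j}(\pi_{j-1}^{N,p})$.
Successive conditioning gives the usual identity \cite{DM}
\begin{equation}\label{eq:unbiased}
 \E[Z_J^{N,p}\pi_J^{N,p}(f)]=Z\pi(f)\qquad\text{for bounded }f.
\end{equation}

\subsection{Assumptions, Lemmas and Proposition}

\begin{assumption}\label{ass:chi}
For $1\le j\le J$, $\chi^2(\pi_j\|\pi_{j-1})=\pi_{j-1}(G_j^2)-1\le v$.
\end{assumption}

\begin{assumption}\label{ass:mix}
There is $\rho\in(0,1)$ with $\cM_j(\theta,\cdot)\ge\rho\cM_j(\theta',\cdot)$ for
all $j,\theta,\theta'$.
\end{assumption}

Call a probability measure $\nu$ \emph{$j$-regular} if
$\rho\pi_j\le\nu\le\pi_j/\rho$. Integrating Assumption \ref{ass:mix} against $\pi_j$
in either variable shows that every $\cM_j(\theta,\cdot)$ is $j$-regular. So is
every mixture of these measures. Both lemmas below are under Assumptions
\ref{ass:chi} and \ref{ass:mix}.

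\begin{lemma}\label{lem:semi}
Let $0\le i\le j\le J$, let $H=H_{i,j}$, and let $\nu$ be $i$-regular. Then
\[
 \rho\le\nu(H)\le\frac1\rho,\qquad \nu(H^2)\le\frac{1+v}{\rho^3},\qquad
 \Var_\nu(H)\le\frac v{\rho^5},\qquad
 \osc\frac{Q_{i,j}\varphi}{H}\le(1-\rho)^{j-i}.
\]
\end{lemma}

\begin{lemma}\label{lem:ess}
Let $n=J-k\le j\le J$. Put $W_j^p=\prod_{i=n+1}^j\pi_{i-1}^{N,p}(G_i)$ and
$\omega_j^p=W_j^p/\sum_{p'}W_j^{p'}$. Then
\[
 \E\sum_p(\omega_j^p)^2\le\frac8{\rho^2P}\exp\Big(\frac{kv}{\rho^7N}\Big).
\]
\end{lemma}

For the lower bound, take the parameters of Theorem \ref{thm:lower} and define
\begin{equation}\label{eq:par}
 b=\frac v3,\quad m=\Big\lceil\frac{2048N}b\Big\rceil,\quad
 \sigma=N\Big(\frac{48}b+T\Big),\quad
 d=\Big\lfloor\frac1m\min\Big\{J,\Big(\frac{\log P}{120\gamma}-T\Big)_+\Big\}\Big\rfloor.
\end{equation}
Fix a rational $\varepsilon_1>0$ with
$4^d/(100\sigma P)\le\varepsilon_1^2\le4^d/(50\sigma P)$. A \emph{latent state} is
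$x=(\xi,s,z,w,y)\in\{0,\dots,J\}\times\{\pm1\}^4$, and $\xi$ is its \emph{level}. We
index the particles of one processor, over all generations, by $u$. The
\emph{observation} $O$ consists of all levels $\xi_u$, together with the signs $y_u$
for $u\in\cA=\{u:\xi_u=J\}$.

\begin{proposition}\label{prop:hidden}
We have $\varepsilon_1\le1/2$. There is a tempering sequence $(\mu_j)$ on
$\{0,\dots,J\}$ that satisfies Assumption \ref{ass:chi} and $\mu_J(J)\ge1/2$. For
$\varepsilon\in\{0,\varepsilon_1\}$ there are kernels $\cM_j^\varepsilon$,
$1\le j\le J+T$, on the latent states with the following properties, where
$\mu_j=\mu_J$ for $j>J$.
\begin{itemize}
\item[(a)] $\cM_j^\varepsilon$ satisfies Assumption \ref{ass:mix} and leaves
$\pi_j^\varepsilon(x)=\mu_j(\xi)(1+\varepsilon y)/16$ invariant.
\item[(b)] Let one processor start from $\pi_0^\varepsilon$ and use these kernels.
Let it choose parents by any fixed deterministic function of the observations so
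far. Then the laws $\mathbb P_\varepsilon$ of $O$ satisfy
$\chi^2(\mathbb P_{\varepsilon_1}\|\mathbb P_0)\le1/(7P)$.
\end{itemize}
\end{proposition}

\subsection{Proof of Lemma \ref{lem:semi}}

The case $i=j$ is trivial, so let $i<j$. The first claim follows from $\pi_i(H)=1$.
Write $H=Gf$, where $G=G_{i+1}$ and $f=\cM_{i+1}H_{i+1,j}\in[\rho,1/\rho]$. Then
$\pi_i(H^2)\le(1+v)/\rho^2$, which gives the second claim.

Put $e_i=\pi_i(|H_{i,j}-1|)$. We have $H-1=(G-1)+G(f-1)$ and
$f-1=(\cM_{i+1}-\rho\pi_{i+1})(H_{i+1,j}-1)$. The kernel in the last expression is
nonnegative, so
\[
 e_i\le\sqrt v+\pi_{i+1}(|f-1|)\le\sqrt v+(1-\rho)e_{i+1}.
\]
Since $e_j=0$, every $e_i$ is at most $\sqrt v/\rho$. The density of
$\cM_{i+1}(\theta,\cdot)$ with respect to $\pi_{i+1}$ is within $\rho^{-1}-1$ of
one. Hence $|f-1|\le(\rho^{-1}-1)\sqrt v/\rho$. From $H-1=(G-1)f+(f-1)$ we get
$\|H-1\|_{L^2(\pi_i)}\le\sqrt v/\rho^2$, and the third claim follows.

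Finally, $Q_{i,j}\varphi/H=R(Q_{i+1,j}\varphi/H_{i+1,j})$ for the Markov kernel
$R(\theta,dx)=\cM_{i+1}(\theta,dx)H_{i+1,j}(x)/f(\theta)$. Order any two points so
that $f(\theta)\le f(\theta')$. Then $R(\theta,\cdot)\ge\rho R(\theta',\cdot)$. Thus
$R$ contracts oscillations by the factor $1-\rho$, and induction finishes the
proof. \qed

\subsection{Proof of Lemma \ref{lem:ess}}

Let $\cF_{n-1}$ contain everything up to and including the choice of the parents of
generation $n$. It is trivial if $n=0$. For $i\ge n$, let $\cF_i$ also contain
generations $n,\dots,i$. Given $\cF_{i-1}$, all particles of generation $i\ge n$ are
independent and have $i$-regular laws. In this proof we condition on $\cF_{n-1}$
throughout. The islands are then independent.

Fix $p$ and put $S_i=W_i^p\pi_i^{N,p}(H_{i,j})$ for $n\le i\le j$, so that
$S_j=W_j^p$. For $i>n$,
\[
 \E[S_i\mid\cF_{i-1}]=W_i^p\,\Phi_{i-1,i}(\pi_{i-1}^{N,p})(H_{i,j})=S_{i-1}.
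\]
Hence $a_p:=\E W_j^p=\E S_n\in[\rho,1/\rho]$. By Lemma \ref{lem:semi}, the
conditional variance of $S_i$ is at most $v/(\rho^7N)$ times its squared conditional
mean. It vanishes for $i=j$. Therefore $\E(W_j^p)^2\le Ba_p^2$, where
$B=\exp(kv/(\rho^7N))$.

Let $A=\sum_pa_p$. On the event $\sum_pW_j^p\ge A/2$ we have
$\sum_p(\omega_j^p)^2\le4\sum_p(W_j^p)^2/A^2$. Off this event we use
$\sum_p(\omega_j^p)^2\le1$ and Chebyshev's inequality. Since $a_p\le1/\rho$ and
$A\ge\rho P$, this gives
\[
 \E\sum_p(\omega_j^p)^2\le\frac{8B\sum_pa_p^2}{A^2}\le\frac{8B}{\rho^2P}.\tag*{\qed}
\]

\subsection{Proof of Theorem \ref{thm:lag}}

For $n\le j\le J$ put $\eta_j=\sum_p\omega_j^p\pi_j^{N,p}$ and
$\bar\eta_j=\E[\eta_j\mid\cF_{j-1}]$. The weights $\omega_j^p$ are
$\cF_{j-1}$-measurable. It follows that $\bar\eta_j$ is $j$-regular, and that
$\bar\eta_j=\Phi_{j-1,j}(\eta_{j-1})$ for $j>n$. Since
$\hat\varphi_k=\eta_J(\varphi)$,
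\[
 \hat\varphi_k-\pi(\varphi)=\sum_{j=n}^JD_j+
 \big[\Phi_{n,J}(\bar\eta_n)-\Phi_{n,J}(\pi_n)\big](\varphi),\qquad
 D_j=\big[\Phi_{j,J}(\eta_j)-\Phi_{j,J}(\bar\eta_j)\big](\varphi).
\]
For every $\nu$, the number $\Phi_{j,J}(\nu)(\varphi)$ is an average of
$Q_{j,J}\varphi/H_{j,J}$. By Lemma \ref{lem:semi}, the term after the sum is
therefore at most $(1-\rho)^k$ in modulus. It vanishes if $k=J$, because
$\bar\eta_0=\pi_0$.

Fix $j$. Write $H=H_{j,J}$ and
$\psi=Q_{j,J}\varphi/H-\Phi_{j,J}(\bar\eta_j)(\varphi)$. Then $\bar\eta_j(H\psi)=0$
and $D_j=\eta_j(H\psi)/\eta_j(H)$. Both $|\psi|$ and $|D_j|$ are at most
$(1-\rho)^{J-j}$, and
\[
 D_j\,\bar\eta_j(H)=(\eta_j-\bar\eta_j)(H\psi)-D_j\,(\eta_j-\bar\eta_j)(H).
\]
For any $\cF_{j-1}$-measurable function $f$ with $|f|\le H$, conditional
independence and Lemma \ref{lem:semi} give
\[
 \E[(\eta_j-\bar\eta_j)(f)^2]\le\frac{1+v}{\rho^3N}\,\E\sum_p(\omega_j^p)^2.
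\]
Using $\bar\eta_j(H)\ge\rho$ and Lemma \ref{lem:ess}, we obtain
$\|D_j\|_2\le\rho(1-\rho)^{J-j}(C_k/(2NP))^{1/2}$. Summing over $j$ and using
$(x+y)^2\le2x^2+2y^2$ proves \eqref{eq:upper}.

For the stated choice of $k$, the second term of \eqref{eq:upper} is at most
$2/(NP)$. Also $k\le\ell+1+\log N$, because $2\gamma\ge1$. This proves
\eqref{eq:upper2}. \qed

\subsection{Proof of Proposition \ref{prop:hidden}}

We split the last generations into $d$ blocks of length $m$. Each particle at the
start of a block receives a hidden sign, which slightly tilts the levels of its
descendants. Along a correctly weighted line, the evidence for this sign has mean
of order $mb$. A processor sees the evidence from the whole family. That evidence is
a martingale of size at most $\sqrt{Nmb}$, whatever the resampling rule. We make the
mean of $y$ proportional to the product of the signs, so that each block shrinks the
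visible signal by a constant factor. The bits $z$ and $w$ carry this product without
violating invariance.

\textbf{Step 1: the tempering sequence.} Let $q=1-b$, and define $\mu_0$ by
$\mu_0(\xi\ge i)=q^i$ for $0\le i\le J$. For $r>1$ put
$\cL(\xi)=\exp(-r^{2(J-\xi)-1})$ and $\lambda_j=r^{2(j-J)}$ for $1\le j\le J$. As
$r\to\infty$, both $\cL^{\lambda_j}$ and $\cL^{2\lambda_j-\lambda_{j-1}}$ tend to
$\one\{\xi\ge j\}$. Hence $\mu_j\to\mu_0(\cdot\mid\xi\ge j)$ and
$\chi^2(\mu_j\|\mu_{j-1})\to b/q\le v/2$.

Put $g_j=\one\{\xi>j\}-\mu_j(\xi>j)$. Then $\mu_j(g_j)=0$ and $|g_j|\le1$, and
$g_j=0$ for $j\ge J$. For $j<J$ we have $\mu_j(g_j^2)\to qb$ and
$\mu_{j+1}(g_j)\to b$. Fix $r$ so large that Assumption \ref{ass:chi} holds,
$\mu_J(J)\ge1/2$, and
\begin{equation}\label{eq:ladder}
 \mu_j(g_j^2)\le b,\qquad\mu_{j+1}(g_j)\ge b/2,\qquad\mu_j(J)\le2q^{J-j}
 \qquad(0\le j<J).
\end{equation}

The kernels will have the form $\cM_j^\varepsilon(x,x')=\mu_j(\xi')F_j(x,x')/16$. If
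$d=0$, then $\varepsilon_1^2\le1/50$, and we take $F_j=1+\varepsilon y'$ for all
$j$. All particles are then independent, and $\E_0|\cA|\le\sigma$ by
\eqref{eq:ladder}. Thus
\[
 1+\chi^2(\mathbb P_{\varepsilon_1}\|\mathbb P_0)
 =\E_0(1+\varepsilon_1^2)^{|\cA|}\le e^{\sigma\varepsilon_1^2}\le1+\frac1{7P},
\]
and the proposition holds. From now on $d\ge1$.

\textbf{Step 2: the kernels.} Put
\[
 a=\frac{1-\rho}{20},\qquad\delta=a^{4m},\qquad\kappa_*=a^{5dm+T},\qquad
 \alpha=\varepsilon_1/\kappa_*.
\]
Since $\gamma\ge\log2$, we have $22\log(1/a)\le120\gamma$. By \eqref{eq:par},
$P\ge a^{-22(dm+T)}$. Also $\sigma\le m(1+T)\le2^{m+T}$, so that
$4^d\sigma\kappa_*^{-2}\le a^{-11(dm+T)}\le\sqrt P$. Therefore
\begin{equation}\label{eq:alpha}
 (\alpha\sigma)^2\le\frac1{50\sqrt P}.
\end{equation}
In particular $\varepsilon_1\le\kappa_*\le1/2$.

Let $n_l=J-(d-l)m$. For $0\le l<d$, block $l$ consists of generations
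$n_l,\dots,n_{l+1}-1$. Block $d$ consists of generations $J,\dots,J+T$. Generation
$j$ in block $l$ has \emph{age} $t=j-n_l$. At age $0$ put $f_j=1$ and
$h_j(\xi,s)=s$. At age $t\ge1$ put
\begin{align*}
 f_j(s;\xi',s')&=1+s\big(as'+\delta a^{1-t}g_j(\xi')\big),\\
 h_j(\xi,s)&=a^ts+\delta g_j(\xi)+\delta\sum_{n_l<i<j}\mu_{i+1}(g_i).
\end{align*}
Then $|f_j-1|\le2a$ and $|h_j|\le1$. For $l<d$, \eqref{eq:ladder} gives
\[
 \Gamma_l:=\sum_{n_l<i<n_{l+1}}\mu_{i+1}(g_i)\ge\frac{mb}4\ge1.
\]

Set $\kappa_{n_0}=1$. For $j>n_0$, set $\kappa_j=a\kappa_{j-1}$ at positive age and
$\kappa_j=a\delta\kappa_{j-1}$ at age $0$. Then $\kappa_{J+T}=\kappa_*$. To a latent
state in generation $j\ge n_0$ attach the numbers
\[
 U=1+z/\kappa_j,\qquad V=h_j(\xi,s)+w/\kappa_j.
\]
Consider a child $x'$ in generation $j>n_0$ whose parent $x$ has numbers $(U,V)$.
Define
\[
 (\tilde U,\tilde V)=
 \begin{cases}
 (U,V)&\text{if $j$ has positive age},\\
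 (V,\;s'V)/(\delta\Gamma_{l-1})&\text{if }j=n_l.
 \end{cases}
\]
For $j\le n_0$ let $F_j=1+\varepsilon y'$. For $j>n_0$ let
\begin{equation}\label{eq:F}
 F_j=f_j(s;\xi',s')\Big[1+\kappa_jz'(\tilde U-1)
 +\kappa_jw'\big(\tilde V-h_j(\xi',s')\big)+\varepsilon y'\tilde U\Big].
\end{equation}

\textbf{Step 3: mixing and invariance.} Only $j>n_0$ needs checking. The parent has
$|U|,|V|\le2/\kappa_{j-1}$, so $\kappa_j|\tilde U|\le2a$ and
$\kappa_j|\tilde V|\le2a$. Since $\varepsilon\le\kappa_j\le a$, the bracket in
\eqref{eq:F} is within $8a$ of one. Summing over $z',w',y'$ and then over $\xi',s'$
shows that $\cM_j^\varepsilon$ is a Markov kernel. Assumption \ref{ass:mix} holds
because
\[
 \frac{\min F_j}{\max F_j}\ge\frac{(1-2a)(1-8a)}{(1+2a)(1+8a)}\ge1-20a=\rho.
\]

Fix $x'$, and let $\langle\cdot\rangle$ denote the average over
$x\sim\pi_j^\varepsilon$. Under this law $\xi\sim\mu_j$, and $s,z,w$ are fair signs
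independent of each other and of $\xi$. At age $t\ge1$ we have
$\langle f_j\rangle=\langle f_j\tilde U\rangle=1$ and
\[
 \langle f_j\tilde V\rangle=\langle f_jh_{j-1}\rangle
 =\delta\sum_{n_l<i<j}\mu_{i+1}(g_i)+a^{t-1}\big(as'+\delta a^{1-t}g_j(\xi')\big)
 =h_j(\xi',s').
\]
At $j=n_l$ we have $f_j=1$ and
$\langle V\rangle=\langle h_{j-1}\rangle=\delta\Gamma_{l-1}$. Hence
$\langle\tilde U\rangle=1$ and $\langle\tilde V\rangle=s'=h_j(\xi',s')$. In both
cases $\langle F_j\rangle=1+\varepsilon y'$, which proves (a).

\textbf{Step 4: the likelihood ratio.} For a particle $u$, the factor $F_j$ equals
its value at $\varepsilon=0$ times $1+\varepsilon\beta_uy_u$. Here $\beta_u=1$ in
generations $j\le n_0$, and otherwise
\[
 \beta_u=\frac{\tilde U}{1+\kappa_jz_u(\tilde U-1)+\kappa_jw_u(\tilde V-h_j(\xi_u,s_u))}.
\]
In all cases $|\beta_u|\le1/\kappa_*$. Neither $\beta_u$ nor the value of $F_j$ at
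$\varepsilon=0$ involves the $y$ coordinate of the parent or the child. The
genealogy is a function of $O$. Summing the joint mass function over the unobserved
variables therefore gives
\begin{equation}\label{eq:LR}
 \Lambda:=\frac{d\mathbb P_{\varepsilon_1}}{d\mathbb P_0}(O)
 =\E_0\Big[\prod_{u\in\cA}(1+\varepsilon_1\beta_uy_u)\,\Big|\,O\Big].
\end{equation}

Take $\varepsilon=0$, and condition on $O$ and on the collection $\mathbf s$ of all
signs $s_u$. The pairs $(z_u,w_u)$ then form a Markov chain along the genealogy. Its
transition probability is one quarter of the bracket in \eqref{eq:F}. Given the
parent's pair, the means of $U_u$, $V_u$ and $\beta_u$ are $\tilde U$, $\tilde V$
and $\tilde U$. In generation $n_0$, the means of $U_u$ and $V_u$ are $1$ and $s_u$.

Let $u[l]$ be the ancestor of $u$ in generation $n_l$. Induction along the ancestral
line shows that, for $u$ in block $l$,
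\[
 \E_0[\beta_u\mid O,\mathbf s]=\E_0[U_u\mid O,\mathbf s]
 =\prod_{l'<l}\frac{s_{u[l']}}{\delta\Gamma_{l'}},\qquad
 \E_0[V_u\mid O,\mathbf s]=s_{u[l]}\,\E_0[U_u\mid O,\mathbf s].
\]
Given $O$, the law of $\mathbf s$ is proportional to the product of the factors
$f_j$ over all particles. This product splits over blocks, since $f_j=1$ at age $0$.
Thus
\begin{equation}\label{eq:R}
 R_u:=\E_0[\beta_u\mid O]=\prod_{l'<l}\frac{\E_0[s_{u[l']}\mid O]}{\delta\Gamma_{l'}},
\end{equation}
with $R_u=1$ before block $0$. The same splitting shows that $R_u$ depends only on
observations from generations earlier than that of $u$.

\textbf{Step 5: the loss in one block.} Fix $l<d$. Call the $N$ particles of
generation $n_l$ \emph{roots}, and put
\[
 Y_l=\max_{\text{roots }i}\Big(\frac{\E_0[s_i\mid O]}{\delta\Gamma_l}\Big)^2.
\]
This depends only on observations up to the end of block $l$. We claim that
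\begin{equation}\label{eq:block}
 \E_0[Y_l\mid\text{observations before block }l]\le1/4.
\end{equation}

Let $u$ be a particle of the block, in generation $j$ of age $t\ge1$, with parent
$u^-$. Its factor $f_j$ equals $(1+as_{u^-}s_u)(1+\zeta_u)$, where
\[
 \zeta_u=\frac{\delta a^{1-t}s_{u^-}g_j(\xi_u)}{1+as_{u^-}s_u}.
\]
We have $\sum_u|\zeta_u|\le2Nm\delta a^{-m}\le2m^2a^{3m}\le\sqrt\delta$. Since
$e^x-1-x\le x^2$ on $[0,1]$,
\begin{equation}\label{eq:expand}
 \Big|\prod_u(1+\zeta_u)-1-\sum_u\zeta_u\Big|\le\delta.
\end{equation}

Hold $O$ fixed. Let $\E^\circ$ refer to the law under which the root signs are
independent and fair, and each other sign has conditional mass $(1+as_{u^-}s_u)/2$
given that of its parent. Under this law, $(1+as_{u^-}s_u)^{-1}$ has conditional
mean one given the earlier signs. Moreover, $\E^\circ[s_is_{u^-}]$ equals $a^{t-1}$
if $u$ descends from the root $i$, and is zero otherwise. Hence
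$\E^\circ\zeta_u=0$ and
\[
 \sum_u\E^\circ[s_i\zeta_u]=\delta X_i,\qquad
 X_i=\sum_{n_l<j<n_{l+1}}\ \sum_{u\text{ in generation }j,\ u[l]=i}g_j(\xi_u).
\]
By \eqref{eq:expand}, $B_l:=\E^\circ\prod_u(1+\zeta_u)$ lies in $[1/2,2]$, and
\[
 |\E_0[s_i\mid O]|=\frac{\big|\E^\circ[s_i\prod_u(1+\zeta_u)]\big|}{B_l}
 \le2\delta(|X_i|+1).
\]
Therefore $Y_l\le8(1+\sum_iX_i^2)/\Gamma_l^2$.

Given the earlier observations, those of block $l$ have density $B_l$ with respect
to the following reference law. The levels in generation $j$ are drawn independently
from $\mu_j$, the observed $y_u$ are independent fair signs, and the parent rule is
unchanged. Under this law each particle joins a family before its level is drawn.
The summands of $X_i$ are therefore martingale differences. Each particle belongs to
exactly one family, so \eqref{eq:ladder} bounds the reference mean of $\sum_iX_i^2$
by $Nmb$. The left side of \eqref{eq:block} is thus at most
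\[
 \frac{16(1+Nmb)}{(mb/4)^2}\le\frac{512N}{mb}\le\frac14.
\]

\textbf{Step 6: the $\chi^2$ bound.} Expand \eqref{eq:LR} as
\[
 \Lambda-1=\varepsilon_1\sum_{u\in\cA}y_uR_u+\mathrm{Rem}.
\]
When $\varepsilon=0$, each $y_u$ is a fair sign. It is independent of the earlier
generations and of all other variables in its own generation. The terms
$\one\{u\in\cA\}y_uR_u$ are therefore orthogonal.

Let $u$ lie in generation $J-i$, where $i\ge0$. Given all earlier particles, the
event $u\in\cA$ has probability at most $2\mu_{J-i}(J)\le4q^i$. At least $d-1-i/m$
complete blocks precede $u$. By \eqref{eq:R}, $R_u^2$ is at most the product of the
$Y_l$ over these blocks. Applying \eqref{eq:block} repeatedly gives
\[
 \E_0[\one\{u\in\cA\}R_u^2]\le16\,q^i\,4^{i/m}\,4^{-d}.
\]
After generation $J$, the same expectation is at most $4^{-d}$. We have
$q^i4^{i/m}\le e^{-bi/2}$ and $\sum_{i\ge0}e^{-bi/2}\le3/b$. Consequently
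\[
 \E_0\Big(\varepsilon_1\sum_{u\in\cA}y_uR_u\Big)^2
 \le\varepsilon_1^2\sigma4^{-d}\le\frac1{50P}.
\]

The bounds on the conditional probabilities of $u\in\cA$, taken as one after
generation $J$, sum to at most $N(4/b+T)\le\sigma$. Successive conditioning gives
$\E_0e^{|\cA|/\sigma}\le\exp(\sigma(e^{1/\sigma}-1))\le e^2$. By \eqref{eq:alpha},
$2\alpha\sigma\le1$, so
\[
 |\mathrm{Rem}|\le\sum_{i\ge2}\frac{(\alpha|\cA|)^i}{i!}
 \le(2\alpha\sigma)^2e^{|\cA|/(2\sigma)},\qquad
 \E_0\mathrm{Rem}^2\le16e^2(\alpha\sigma)^4\le\frac{0.048}P.
\]
Altogether, $\E_0(\Lambda-1)^2\le2(0.02+0.048)/P\le1/(7P)$, which proves (b). \qed

\subsection{Proof of Theorem \ref{thm:lower}}

A scheme sees whole particles, so we hide the four signs behind random labels. Let
$\mathsf\Theta=\{0,\dots,J\}\times\{1,\dots,D\}$, where $D$ is a large multiple of
$16$ times the denominator of $\varepsilon_1$. Take
$\pi_0=\mu_0\otimes\mathrm{Unif}$, with the likelihood $\cL(\xi)$ and the schedule
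of Proposition \ref{prop:hidden}. Then $\pi_j=\mu_j\otimes\mathrm{Unif}$, and
Assumption \ref{ass:chi} holds. None of these objects depends on the choice of
$\varepsilon\in\{0,\varepsilon_1\}$.

For each $\varepsilon$, choose $\tau:\{1,\dots,D\}\to\{\pm1\}^4$ uniformly among the
maps whose fibre over $(s,z,w,y)$ has $D(1+\varepsilon y)/16$ points. The point
$(\xi,\iota)$ has latent state $(\xi,\tau(\iota))$. The kernel $\cM_j$ updates the
latent state by $\cM_j^\varepsilon$, and then draws a label uniformly from the
corresponding fibre. For every $\tau$, Proposition \ref{prop:hidden}(a) shows that
$\cM_j$ is $\pi_j$-invariant and satisfies Assumption \ref{ass:mix}. Let
$\varphi=\frac12y\,\one\{\xi=J\}$. Then $\pi(\varphi)=\varepsilon\mu_J(J)/2$, so the
two possible values differ by some $\Delta\ge\varepsilon_1/4$.

Compare this experiment with an ideal one, in which the latent states evolve in the
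same way but each label is an independent uniform draw from $\{1,\dots,D\}$. Reveal
the $n_*=NP(J+T+1)$ particles one at a time, with their latent states. Suppose that
the histories agree so far and that no label has been repeated. The next latent
state then has the same law in both experiments. In each, the next label is a repeat
with probability at most $32n_*/D$. Otherwise it is uniform on the unseen labels, by
the symmetry of $\tau$. The experiments can thus be coupled to agree except with
probability $32n_*^2/D$. We take $D$ so large that this is at most $1/8$.

In the ideal experiment, condition on all seeds and labels. The processors become
independent, and each follows a deterministic rule as in Proposition
\ref{prop:hidden}(b). Each record is a function of that processor's observation. The
$\chi^2$ divergence between the two joint laws is at most
$(1+1/(7P))^P-1\le e^{1/7}-1$. Their total variation distance is therefore at most
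$\frac12(e^{1/7}-1)^{1/2}<1/5$. In the real experiment, averaged over $\tau$, the
distance is less than $1/5+2/8<1/2$.

Since $x^2+(x-\Delta)^2\ge\Delta^2/2$ for all $x$, the two averaged MSEs sum to at
least $\Delta^2/4$. For some $\varepsilon$ and $\tau$, the MSE is therefore at least
\[
 \frac{\Delta^2}8\ge\frac{\varepsilon_1^2}{128}\ge\frac{4^d}{12800\,\sigma P}.
\]
Finally, $\sigma\le144N(T+1/v)$ and $m\le6145N/v$. Substituting the value of $d$
from \eqref{eq:par} gives \eqref{eq:lower}. \qed

\subsection{Proof of Theorem \ref{thm:coupled}}

Let $\psi=\cM_{J+1}\cdots\cM_{J+T}\varphi$. Then $\pi(\psi)=\pi(\varphi)$, and
$(\psi(\theta)-\psi(\theta_*))^2\le\Delta_T(\theta)$ by Jensen's inequality. Write
$\tilde\varphi_T-\pi(\varphi)=I_1+I_2+I_3$, where
\begin{align*}
 I_1&=\frac1{NP}\sum_{i,p}\big(\varphi(Y^{i,p})-\psi(\theta_*)\big),\\
 I_2&=\sum_{i,p}\frac{\omega_p}N
 \big(\varphi(X^{i,p})-\varphi(Y^{i,p})-\psi(\theta_J^{i,p})+\psi(\theta_*)\big),\\
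 I_3&=\sum_p\omega_p\pi_J^{N,p}(\psi)-\pi(\psi).
\end{align*}
Given the SMC output, each of $I_1$ and $I_2$ is a sum of independent centred terms.
A pair whose first chain starts from $\pi$ has $X\sim\pi$, and the law of $Y$ does
not depend on that starting point. Hence
\[
 \sqrt{NP}\,\|I_1\|_2=\Var(\varphi(Y))^{1/2}
 \le\Var_\pi(\varphi)^{1/2}+\pi(\Delta_T)^{1/2}
 \le\Var_\pi(\varphi)^{1/2}+\varepsilon.
\]
Likewise, $\E I_2^2\le N^{-1}\E\sum_p\omega_p^2\,\pi_J^{N,p}(\Delta_T)$.

In case (i), both $Z_J^{N,p}$ and $Z$ lie in $[\inf\cL,\sup\cL]$. So
$W^p=Z_J^{N,p}/Z$ lies in $[1/K,K]$, and $\omega_p\le\min(K,KW^p)/P$. By
\eqref{eq:unbiased},
\[
 \E I_2^2\le\frac{K^2\pi(\Delta_T)}{NP}\le\frac{\varepsilon^2}{NP}.
\]
Put $\bar\psi=\psi-\pi(\psi)$, so that $\pi(\bar\psi^2)\le\pi(\Delta_T)$. The
variables $W^p\pi_J^{N,p}(\bar\psi)$ are i.i.d.\ and centred, and $\sum_pW^p\ge P/K$.
Jensen's inequality and \eqref{eq:unbiased} give
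\[
 \E I_3^2\le\frac{K^2}P\,\E\big[(W^1)^2\pi_J^{N,1}(\bar\psi^2)\big]
 \le\frac{K^3\pi(\Delta_T)}P\le\frac{\varepsilon^2}{NP}.
\]

In case (ii), Lemma \ref{lem:ess} with $k=J$ gives $\E\sum_p\omega_p^2\le C_J/P$, so
$\E I_2^2\le\varepsilon^2/(NP)$. Also $(\osc\psi)^2\le4\sup\Delta_T$. Theorem
\ref{thm:lag} with $k=J$, applied to a multiple of $\psi$, gives
$\E I_3^2\le4\varepsilon^2/(NP)$.

In both cases, Minkowski's inequality completes the proof. \qed

\end{document}
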